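# Penultimate models for conditional extremes under convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional extremes model rests on a limit that is assumed to exist, and its accuracy at finite thresholds has been studied one copula at a time. We give a general finite-level theory for log-concave distributions and their heavy- and short-tailed analogues, in any dimension. The errors are governed by one univariate quantity, the penultimate shape parameter $\xi_u$ of the conditioning variable at the threshold $u$. In the log-concave case, a model whose regression slope depends on the residual approximates the joint law of the exceedances to within $|\xi_u|$ in total variation, with constant one in every dimension. This model gives every event, however extreme, at least $1+\xi_u$ times its true conditional probability. The usual location–scale model also holds automatically, but with error of order $|\xi_u|^{1/2}$. Both orders are optimal, and the bounds apply even when no conditional limit exists. An integral test on the conditioning margin identifies when the existence of a limit is guaranteed.

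## 1 Introduction

Assessing the risk from floods, storms or market crashes often means describing many variables when one of them is unusually large. The approach of Heffernan and Tawn (2004) is widely used for this purpose because it covers both asymptotic dependence and asymptotic independence. For a scalar $X$ and a vector $Y\in\mathbb R^d$, it assumes that there are functions $a(\cdot)$ and $b(\cdot)>0$ for which
$$
H_x(z)=\Pr\left\{\frac{Y-a(x)}{b(x)}\le z\;\Big|\;X=x\right\}\to H(z) \tag{1.1}
$$
as $x$ increases to its upper endpoint $x^F$. Operations are componentwise, $H$ is non-degenerate, and the variables are usually first given Laplace margins (Keef et al., 2013). Inference proceeds as if $H_x=H$ above a threshold $u$.

Lugrin, Davison and Tawn (2019) asked for a conditional counterpart of univariate penultimate theory, which would quantify the error in this step and supply a better model. They derived second-order normings for three bivariate copulas, and from these proposed richer forms for $a$ and $b$, with $H$ kept fixed. The general question remained open. One difficulty is that expansions around a limit need that limit to exist, together with smoothness conditions on the joint tail that are hard to check.

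We answer the question under a qualitative shape constraint, without assuming a limit. Suppose that $(X,Y)$ has a log-concave density on some marginal scale. Let $\xi_u\le0$ be the penultimate shape parameter of $X$, and let $Z$ have the law of $Y\mid X=u$. Our main result, Theorem 3.1, constructs a function $A$ such that the *tangent model*
$$
X=u+S,\qquad Y=Z+S\,A(Z), \tag{1.2}
$$
with $S$ exponential and independent of $Z$, is within $|\xi_u|$ of the law of $(X,Y)\mid X>u$ in total variation. This is the order of the error already made by treating the excess $X-u$ as exponential, so the other $d$ variables cost nothing more. The model is also conservative for all events at once. The theorem extends to non-zero shape parameters, with $S$ generalised Pareto.

Location–scale models have error $O(|\xi_u|^{1/2})$, and over this class no choice of $a$, $b$ and $H$ does better. Letting the slope depend on the residual therefore squares the worst-case error, much as a penultimate shape parameter does for univariate maxima.

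Section 2 reviews earlier work and Section 3 states the approximation theorems. Section 4 gives examples, including those that establish optimality, and Section 5 discusses consequences for modelling. Proofs are in the Appendix.

## 2 Earlier penultimate analyses

Let $X$ have survival function $\bar F$, density $g$ and reciprocal hazard $h=\bar F/g$. We write $n=1/\bar F(u)$ for the return period of $u$. The penultimate shape parameter is
$$
\xi_u=h'(u)=-1-h(u)g'(u)/g(u). \tag{2.1}
$$
If $\xi_u\to\xi$, then maxima and excesses have limit laws with shape $\xi$. Following an observation of Fisher and Tippett (1928), Gomes (1984) and Smith (1987) showed under regularity conditions that the limiting approximation has error of order $|\xi_u-\xi|$, and that using $\xi_u$ in place of $\xi$ can square this error. For Gaussian $X$ we have $\xi=0$ and $\xi_u\sim-1/(2\log n)$.

For conditional extremes, Heffernan and Resnick (2007) described the normings that can arise when a limit exists. Existence has been proved for structured families, such as rotund-exponential densities (Balkema and Embrechts, 2007), vectors with a polar representation (Fougères and Soulier, 2010) and inverted max-stable laws (Papastathopoulos and Tawn, 2016). Nolde and Wadsworth (2022) relate the normings to the limit set of the sample cloud. Buriticá and Engelke (2024) obtain extrapolation guarantees from an assumed expansion of the conditional median. We know of no earlier bound on the error of a conditional model in terms of the conditioning margin alone.

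Our starting point is that margins inherit concavity from a joint density (Prékopa, 1973; Borell, 1975; Brascamp and Lieb, 1976). In the equality cases, characterised by Dubuc (1977), all the conditional laws agree up to location and scale. We read this as an exact conditional extremes model, and read $\xi-\xi_u$ as the distance from equality. Figalli, van Hintum and Tiba (2025) proved square-root stability for these inequalities, and we use their result in Theorem 3.2. The linear, dimension-free bound of Theorem 3.1 needs a different argument. It adapts the Alexandrov–Bakelman–Pucci method used for isoperimetric problems by Cabré (2008) and Cabré et al. (2016).

## 3 Conditional extremes at finite levels

### 3.1 Setting

Write $\ell_\kappa(r)=(r^{-\kappa}-1)/\kappa$, with $\ell_0(r)=-\log r$. Other formulae at $\xi=0$ are likewise interpreted as limits. For $\xi>-1/(d+1)$ put
$$
\kappa=\frac{\xi}{1+(d+1)\xi},\qquad \kappa_1=\frac{\xi}{1+\xi}.
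$$
We say that $(X,Y)\in\mathcal C_\xi$ if, for some $x_0\ge-\infty$, its law on $\{x>x_0\}$ has a density $f$ such that

- $f$ is positive on a non-empty open convex set $\Omega$ and zero elsewhere;
- $\ell_\kappa(f)$ is convex on $\Omega$.

Thus $\mathcal C_0$ consists of the laws that are log-concave above some level. In general, $\mathcal C_\xi$ corresponds to the $(-\xi)$-concave measures of Borell (1975).

By the Borell–Brascamp–Lieb theorem, $\ell_{\kappa_1}(g)$ is convex on the projection $J$ of $\Omega$ onto the $x$-axis. This gives $\xi_u\le\xi$. Call $u\in J$ *regular* if $g'(u)$ exists and is negative; all but countably many points of $J$ beyond the modes of $g$ are regular. We write $P_u$ for the law of $(X,Y)\mid X>u$, and $\|P-Q\|=\sup_B|P(B)-Q(B)|$. Throughout, $Z$ has the law of $Y\mid X=u$.

### 3.2 The tangent model

**Theorem 3.1.** *Let $(X,Y)\in\mathcal C_\xi$, let $u$ be regular, and put $\sigma=-(1+\xi)g(u)/g'(u)$. There is a $C^1$ function $\psi$ on $D=\{y:(u,y)\in\Omega\}$ whose gradient $A=\nabla\psi$ satisfies*
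$$
\int_B f(u+t,y)\,dy\le g(u)\,(1+\xi t/\sigma)_+^{-1-1/\xi}\,\Pr\{Z+tA(Z)\in B\} \tag{3.1}
$$
*for every $t>0$ and every Borel set $B\subset\mathbb R^d$.*

*Consequently, let $Q_u$ be the law of (1.2), where $S$ is generalised Pareto with scale $\sigma$ and shape $\xi$, independent of $Z$. Then*
$$
P_u\le\frac{1+\xi}{1+\xi_u}\,Q_u,\qquad \|P_u-Q_u\|\le\frac{\xi-\xi_u}{1+\xi}. \tag{3.2}
$$
*If $d=1$, then $A(z)$ is the slope of the conditional quantile curve through $(u,z)$, that is,*
$$
A(z)=-\frac{g(u)}{f(u,z)}\,\frac{\partial}{\partial x}\Pr(Y\le z\mid X=x)\Big|_{x=u}. \tag{3.3}
$$

The error in (3.2) tends to zero whenever $X$ satisfies the von Mises condition $\xi_u\to\xi$. The first inequality in (3.2) is an inequality between measures, so it also controls events far beyond the range of any sample.

The total variation bound can be attained. Suppose that $X-u$ given $X>u$ is a right-truncated generalised Pareto variable with shape $\xi$. Then $Q_u$ puts mass exactly $(\xi-\xi_u)/(1+\xi)$ beyond the truncation point.

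### 3.3 Location–scale models

Taking $A(z)=\alpha+\xi z/\sigma$ in (1.2) gives a Heffernan–Tawn model with linear normings. Restricting to models of this form costs a square root.

**Theorem 3.2.** *Let $(X,Y)\in\mathcal C_\xi$ and let $u$ be regular. There are $\alpha\in\mathbb R^d$ and $\sigma'>0$ such that the law $Q_u'$ of*
$$
\big(u+S,\ \alpha S+(1+\xi S/\sigma')Z\big)
$$
*satisfies $\|P_u-Q'_u\|\le C(\xi-\xi_u)^{1/2}$. Here $S$ is generalised Pareto with scale $\sigma'$ and shape $\xi$, independent of $Z$, and $C$ depends only on $d$ and $\xi$.*

For log-concave laws we can also follow the residual distribution $H_x$ as $x$ varies. Define the best location–scale error at $u$ by
$$
e(u)=\inf_{a,b,H}\mathrm E\big(\|H_X-H\|\;\big|\;X>u\big),
$$
where the infimum is over all measurable normings and all laws $H$. Let $e_K(u)\le e(u)$ be the same quantity for the Kolmogorov distance $\sup_z|H_X(z)-H(z)|$. Neither depends on the marginal scale of $X$.

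Let $\Pi_d$ be the supremum of the Poincaré constants of log-concave laws on $\mathbb R^d$ with identity covariance, and put $c_d=17d\,\Pi_d^{1/2}$. Klartag (2023) proved that $\Pi_d=O(\log d)$. The proof of the Kannan–Lovász–Simonovits conjecture presented by Bizeul et al. (2026) gives $\Pi_d=O(1)$, and hence $c_d=O(d)$.

**Theorem 3.3.** *Let $(X,Y)\in\mathcal C_0$ and put $\varphi=-\log g$, so that $\varphi''$ exists almost everywhere on $J$. Take $a(x)=m(x)=\mathrm E(Y\mid X=x)$ and $b(x)\equiv1$. Then, for $x<x'$ in $J$,*
$$
\|H_x-H_{x'}\|\le c_d\int_x^{x'}\varphi''(v)^{1/2}\,dv. \tag{3.4}
$$
*Hence $e(u)\le c_d|\xi_u|^{1/2}$ at every regular $u$. Moreover, the limit (1.1) exists, in total variation, whenever*
$$
\int^{x^F}\varphi''(v)^{1/2}\,dv<\infty. \tag{3.5}
$$

For example, every log-concave vector with a Gumbel, logistic or exponential margin has a conditional limit given that component. Theorem 4.1 below is a converse.

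### 3.4 Laplace margins

The preceding models use the scale on which the density is concave, and this scale may be unknown. The next result shows that, on average over thresholds, little is lost by using Laplace margins instead.

Let $T_j$ be the increasing map that takes $Y_j$ to the Laplace scale, and let $e_K^*(u)$ denote $e_K(u)$ for the transformed vector. We impose a condition on the margins only.

**(M)** For some $K$, $1/h(u)=O\{(\log n)^K\}$. Each $Y_j$ has a density that is continuous and positive on an open interval and zero elsewhere. The total variation of $\log T_j'$ on $\{|T_j|\le U\}$ is $O(\log U)$ as $U\to\infty$.

The derivative $T_j'$ is the hazard rate of $Y_j$ above its median and the reversed hazard rate below it. For log-concave margins these rates are monotone, so (M) only asks that they grow no faster than a power of the log return period.

**Theorem 3.4.** *Let $(X,Y)\in\mathcal C_0$ satisfy (M), and define $u_t$ by $\bar F(u_t)=e^{-t}$. Then*
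$$
\frac1U\int_U^{2U}e_K^*(u_t)\,dt=O\big\{U^{-1/2}(\log U)^3\big\},\qquad U\to\infty.
$$

## 4 Examples

### 4.1 Standard families

The class $\mathcal C_0$ contains the Gaussian and skew-normal laws, all non-degenerate linear transformations of independent log-concave variables, and their restrictions to convex sets. If $X$ is standard Gaussian, Mills' ratio gives $|\xi_u|\le u^{-2}$. The tangent model then has error at most $u^{-2}\sim1/(2\log n)$, whatever the dimension and the log-concave dependence structure.

*Inverted logistic distribution.* Let $\gamma\in(0,1]$ and $k=1/\gamma-1$. On Weibull margins with $\bar F(x)=e^{-x^2}$, the joint survival function is $e^{-R^2}$, where $R=(x^{2/\gamma}+y^{2/\gamma})^{\gamma/2}$. Differentiation gives
$$
-\log f=\big\{R^2+(4k+2)\log R-\log(R^2+k)\big\}-(2k+1)\log(xy)-\log4.
$$
The term in braces is increasing and convex in $R$ when $R^2\ge2k+1$, and $R\ge x$ is a convex function of $(x,y)$. So this law is in $\mathcal C_0$. Since $\xi_u=-1/(2u^2)$, the error in (3.2) is at most $1/(2\log n)$ as soon as $\log n>2/\gamma-1$.

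*Logistic distribution.* On Gumbel margins put $w=\gamma\log(e^{-x/\gamma}+e^{-y/\gamma})$, which is convex. Then
$$
-\log f=(x+y)/\gamma+\big\{e^w+(2k+1)w-\log(e^w+k)\big\}.
$$
For $\gamma\le1/2$ the term in braces is increasing and convex in $w$, so the law is in $\mathcal C_0$. Here $|\xi_u|\sim1/(2n)$.

*Student distribution.* The multivariate $t$ law with $\nu$ degrees of freedom is in $\mathcal C_{1/\nu}$, because $f^{-\kappa}$ is proportional to the square root of one plus a positive definite quadratic form. The error in (3.2) is $O(n^{-2/\nu})$, uniformly in the dimension and the correlation matrix.

### 4.2 Distributions without a conditional limit

**Theorem 4.1.** *Let $g=e^{-\varphi}$ be a density with $\varphi\in C^3$, $\varphi''>0$ and $|\varphi'''|\le C(\varphi'')^{3/2}$ on $(x_0,x^F)$. There is a bivariate law in $\mathcal C_0$ with $X$-margin $g$ that has the following properties, for some $c>0$.*

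1. *If (3.5) fails, no normings give a non-degenerate limit in (1.1), on either the original or the Laplace scale.*
2. *If $g$ is standard Gaussian, then (M) holds, and both $e_K(u)$ and $e_K^*(u)$ are at least $c|\xi_u|^{1/2}$ for all large $u$.*
3. *If $g$ is standard Gaussian and $u\in2\pi\mathbb N$ is large, then for every random pair $(Z',A')$ the distance $\delta(x)$ in total variation between $Y\mid X=x$ and $Z'+(x-u)A'$ satisfies $\mathrm E\{\delta(X)\mid X>u\}\ge c|\xi_u|$.*

For such margins, log-concavity therefore forces a conditional limit if and only if (3.5) holds. The test fails for Gaussian margins, and for gamma and Weibull margins with shape greater than one.

Part 2 shows that the square roots in Theorems 3.2 and 3.3 are necessary, and that Theorem 3.4 is optimal up to its factor $(\log U)^3$. Part 3 shows that the order in Theorem 3.1 cannot be improved even if the margin of $X$ is modelled exactly.

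### 4.3 High dimensions

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For every even $d$ and every $u\ge2$, some law in $\mathcal C_0$ with $x_0=u-1$ and standard Gaussian $X$ has*
$$
e(u)\ge c\min\big\{1,(d|\xi_u|)^{1/2}\big\}.
$$

Every location–scale model can thus have error bounded away from zero once $d$ is of order $\log n$. For the same law, the tangent model has error at most $u^{-2}$.

## 5 Form of the penultimate model

Over the class $\mathcal C_0$, refining the norming functions cannot improve the order of the error, although it can help for particular copulas. What is missing from a location–scale model is the change in the *shape* of the residual distribution. Model (1.2) captures this change with one extra function.

When $d=1$, (3.3) says that each conditional quantile should be continued along its own tangent. This is linear quantile regression (Koenker and Bassett, 1978), with crossing lines allowed. In higher dimensions the slope is a gradient field, as in the vector quantile regression of Carlier et al. (2016). Theorem 3.1 gives these forms an extreme value justification. It also shows that a threshold at which $\xi_u$ is close to $\xi$ is adequate for the whole vector.

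These results concern approximation error, and we have not studied the estimation of $A$. The tangent model requires a scale on which the convexity assumption holds. Theorem 3.4 does not require that scale to be known, but its normings need not have the parametric forms $\alpha x$ and $x^\beta$.

## A Appendix

### A.1 Proof of Theorem 3.1

*Smoothing.* Choose smooth bounded convex open sets $\Omega_k\uparrow\Omega$ with closures in $\Omega$. Mollifying $\ell_\kappa(f)$ gives smooth positive functions $f_k$ on $\bar\Omega_k$ with $\ell_\kappa(f_k)$ convex and $|f_k/f-1|\le1/k$. The gradients of $\log f_k$ are locally bounded in $\Omega$, uniformly in $k$.

Set $f_k=0$ outside $\bar\Omega_k$ and let $g_k(x)=\int f_k(x,y)\,dy$. The convex functions $\ell_{\kappa_1}(g_k)$ converge pointwise to $\ell_{\kappa_1}(g)$ near $u$, and the limit is differentiable at $u$. Therefore
$$
\lambda_k=-g_k'(u)/g_k(u)\to\lambda=-g'(u)/g(u)>0.
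$$

For large $k$, the slice $D_k=\{y:(u,y)\in\Omega_k\}$ is a smooth bounded convex domain. Write $(N_0,N)$ for the outer normal to $\Omega_k$. On $\{u\}\times\partial D_k$ we have $N\ne0$, because the hyperplane $x=u$ meets $\Omega_k$. With $\nabla$ acting on $y$, consider at $x=u$ the Neumann problem
$$
\operatorname{div}(f_k\nabla\psi_k)=-\partial_xf_k-\lambda_kf_k\ \text{ in }D_k,\qquad N_0+N\cdot\nabla\psi_k=0\ \text{ on }\partial D_k. \tag{A.1}
$$
As $x$ varies, the boundary of the slice moves with normal velocity $-N_0/|N|$. Hence
$$
g_k'(u)=\int_{D_k}\partial_xf_k-\int_{\partial D_k}f_kN_0/|N|.
$$
This is the compatibility condition for (A.1), so there is a solution $\psi_k$ that is smooth on $\bar D_k$.

*Contact points.* Let $t>0$ and $(u+t,y)\in\Omega_k$. Minimise $\psi_k(z)+|z-y|^2/(2t)$ over $z\in\bar D_k$. By the boundary condition, its derivative in the direction $N$ at a boundary point is
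$$
t^{-1}(N_0,N)\cdot\{(u,z)-(u+t,y)\}.
$$
This is positive, since $\Omega_k$ is open and convex. So a minimiser $z$ lies in $D_k$, and there
$$
y=z+t\nabla\psi_k(z),\qquad I+t\nabla^2\psi_k(z)\ge0.
$$
Let $\Gamma_{k,t}$ be the set of these minimisers as $y$ varies.

*A pointwise inequality.* At such a point put $R=f_k(u+t,y)/f_k(u,z)$ and $\mathcal J=\det\{I+t\nabla^2\psi_k(z)\}$. The convex function $\ell_\kappa(f_k)$ lies above its tangent plane at $(u,z)$. Together with (A.1), this gives
$$
\ell_\kappa(R)\ge-t(\partial_x\log f_k+\nabla\psi_k\cdot\nabla\log f_k)=t\lambda_k+t\Delta\psi_k\ge t\lambda_k+d(\mathcal J^{1/d}-1).
$$
The last step is the arithmetic–geometric mean inequality for the eigenvalues of $I+t\nabla^2\psi_k$. For $\mathcal J>0$ we also have
$$
\ell_{\kappa_1}(R\mathcal J)\ge\ell_\kappa(R)-d(\mathcal J^{1/d}-1).
$$
For $\xi=0$, this says that $\log\mathcal J\le d(\mathcal J^{1/d}-1)$. Otherwise put $r=1/|\kappa|$ and use $1/\kappa_1=1/\kappa-d$. The claim is then one of the weighted arithmetic–geometric mean inequalities
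$$
\begin{aligned}
rR^{-1/r}&\le(r-d)(R\mathcal J)^{-1/(r-d)}+d\mathcal J^{1/d},&&\xi>0,\\
(r+d)(R\mathcal J)^{1/(r+d)}&\le rR^{1/r}+d\mathcal J^{1/d},&&\xi<0.
\end{aligned}
$$
Since $\ell_{\kappa_1}$ is decreasing, we conclude that $R\mathcal J\le\omega_k(t)=(1+\kappa_1\lambda_kt)_+^{-1/\kappa_1}$. This also holds when $\mathcal J=0$.

The map $z\mapsto z+t\nabla\psi_k(z)$ takes $\Gamma_{k,t}$ onto the slice of $\Omega_k$ at $u+t$. By the area formula, for every Borel function $\chi\ge0$,
$$
\int\chi(y)f_k(u+t,y)\,dy\le\omega_k(t)\int_{\Gamma_{k,t}}\chi\{z+t\nabla\psi_k(z)\}f_k(u,z)\,dz. \tag{A.2}
$$

*Passage to the limit.* Fix $t_0>0$ and a ball $B_0$ with $\int_{B_0}f(u+t_0,y)\,dy>0$. By (A.2), the points of $\Gamma_{k,t_0}$ that are mapped into $B_0$ have mass bounded away from zero under $f(u,z)\,dz$. One of them, $z_k$, therefore lies in a fixed compact subset of $D$. Let $y_k\in B_0$ be its image, and normalise $\psi_k(z_k)=0$. Minimality gives
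$$
\psi_k(z)\ge-|z-y_k|^2/(2t_0),\qquad z\in D_k,
$$
so the $\psi_k$ are locally uniformly bounded below. They solve
$$
\Delta\psi_k+\nabla\log f_k\cdot\nabla\psi_k=-\partial_x\log f_k-\lambda_k,
$$
whose coefficients and right-hand side are locally uniformly bounded. Harnack's inequality and interior $W^{2,p}$ estimates (Gilbarg and Trudinger, 2001, Theorems 8.17, 8.18 and 9.11) bound the $\psi_k$ locally in $W^{2,p}$ for every $p<\infty$. A subsequence thus converges in $C^1_{\rm loc}(D)$ to some $\psi$.

In (A.2), enlarge $\Gamma_{k,t}$ to $D_k$ and take $\chi$ bounded and continuous. Dominated convergence gives (3.1) for all $t>0$, since $\kappa_1\lambda=\xi/\sigma$. Integrating over $t$ yields $\bar F(u)P_u\le\sigma g(u)Q_u$. By (2.1), $\sigma g(u)/\bar F(u)=(1+\xi)/(1+\xi_u)$. Finally, $cP\le Q$ implies $\|P-Q\|\le1-c$, which proves (3.2).

*The case $d=1$.* Fix $z\in D$. Let $G(x)=\int_{-\infty}^zf(x,y)\,dy$, and define $G_k$ similarly. Integrating (A.1) gives
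$$
f_k(u,z)\psi_k'(z)=-G_k'(u)-\lambda_kG_k(u).
$$
Both $\ell_{\kappa_1}(G)$ and $\ell_{\kappa_1}(g-G)$ are convex near $u$. So each of $G$ and $g-G$ has left derivative at least as large as its right derivative. Their sum is differentiable at $u$, and hence so is $G$. Convexity then gives $G_k'(u)\to G'(u)$, and (3.3) follows. ∎

### A.2 Proof of Theorem 3.2

We use the following result of Figalli et al. (2025, Theorem 1.9). Let $p>-1/(d+1)$ and $0<\lambda\le1/2$. Let $f_1,f_2$ be probability densities on $\mathbb R^{d+1}$, with $f_1$ $p$-concave. Suppose that $f_0\ge0$ has integral $1+\delta$ and that
$$
f_0\{\lambda w_1+(1-\lambda)w_2\}\ge\{\lambda f_1(w_1)^p+(1-\lambda)f_2(w_2)^p\}^{1/p}
$$
whenever $f_1(w_1)f_2(w_2)>0$. Then $\inf_v\int|f_2(\cdot+v)-f_1|\le C(d,p)(\delta/\lambda)^{1/2}$.

For small $\varepsilon>0$, put $\rho_\pm=\bar F(u\pm\varepsilon)^{-\xi}$ and $\rho=(\rho_++\rho_-)/2$. Let $M=\rho^{-1/\xi}$, which for $\xi=0$ is the geometric mean of $\bar F(u\pm\varepsilon)$. Write $f^{[v]}=f\,1\{x>v\}$, and define
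$$
f_\pm(w)=\frac{\rho_\pm^{d+1}f^{[u\pm\varepsilon]}(\rho_\pm w)}{\bar F(u\pm\varepsilon)},\qquad f_0(w)=\frac{\rho^{d+1}f^{[u]}(\rho w)}{M}.
$$
Since $1/\kappa=d+1+1/\xi$, midpoint convexity of $\ell_\kappa(f)$ gives the hypothesis above, with $p=-\kappa$ and weights $\rho_\pm/(2\rho)\to1/2$. Both $f_\pm$ are $p$-concave. A Taylor expansion at $u$ gives
$$
\int f_0=\bar F(u)/M=1+\frac{\varepsilon^2(\xi-\xi_u)}{2h(u)^2}+o(\varepsilon^2).
$$
Let $q=\bar F(u+\varepsilon)/\bar F(u-\varepsilon)$, so that $1-q\sim2\varepsilon/h(u)$. We obtain a map $\Theta(w)=q^{-\xi}w+\theta_\varepsilon$ whose push-forward satisfies
$$
\eta=\|P_{u+\varepsilon}-\Theta P_{u-\varepsilon}\|\le(1-q)\{C(\xi-\xi_u)^{1/2}+o(1)\}.
$$
In particular $\|P_u-\Theta P_u\|=O(\varepsilon)$. The margins of $P_u$ have positive continuous densities near their medians, so $\Theta$ moves the vector of medians by $O(\varepsilon)$. Hence $\theta_\varepsilon=O(\varepsilon)$, and $\theta_\varepsilon/(1-q)\to(\theta_0,\theta_1)\in\mathbb R\times\mathbb R^d$ along a subsequence.

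Let $L$ be the law of $(X,Y)$ given $|X-u|<\varepsilon$, and put $R=(1-q)\sum_{i\ge0}q^i\Theta^iL$. Then
$$
P_{u-\varepsilon}=(1-q)L+qP_{u+\varepsilon},\qquad R=(1-q)L+q\,\Theta R.
$$
It follows that $\|P_{u-\varepsilon}-R\|\le q\eta+q\|P_{u-\varepsilon}-R\|$, so $\|P_{u-\varepsilon}-R\|\le\eta/(1-q)$.

As $\varepsilon\to0$, $L$ converges weakly to the law of $(u,Z)$. The geometric index $i$, multiplied by $1-q$, converges in law to an independent unit exponential variable $E_0$. Along the subsequence, $R$ therefore converges weakly to the law of
$$
\big(u+(\xi u+\theta_0)G,\ Z+(\xi Z+\theta_1)G\big),\qquad G=(e^{\xi E_0}-1)/\xi.
$$
Total variation is weakly lower semicontinuous, so this law is within $C(\xi-\xi_u)^{1/2}$ of $P_u$. If $\sigma'=\xi u+\theta_0>0$, take $S=\sigma'G$ and $\alpha=\theta_1/\sigma'$. Otherwise the distance equals one, so the asserted bound holds for any choice of parameters. ∎

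### A.3 Proof of Theorem 3.3

We combine a local form of Prékopa's theorem (compare Ball et al., 2003) with a trace estimate, in the spirit of Figalli et al. (2009) and Kolesnikov and Milman (2022). Here and in A.4 we use two facts from Lovász and Vempala (2007, Section 5). A centred log-concave variable with standard deviation $\tau$ has density at most $1/\tau$. It exceeds $r\tau$ in modulus with probability at most $e^{1-r}$.

*The smooth case.* Suppose first that $f=e^{-V}$, where $V$ is smooth and convex, has bounded derivatives, and satisfies $V\ge c|y|-C$. Fix $x$, and let $\mathrm E$ denote expectation given $X=x$. The claim is invariant under affine changes of $y$, so assume that this conditional law has mean zero and identity covariance.

Put $s=\partial_xV-\varphi'(x)$. Differentiating under the integral gives
$$
\mathrm Es=0,\qquad \varphi''=\mathrm E\,\partial_x^2V-\mathrm Es^2,\qquad m'=-\mathrm E(Ys).
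$$
The speed of $x\mapsto H_x$ in total variation is $\tfrac12\mathrm E|s+m'\cdot\nabla V|$.

Let $\mathcal L=\Delta-\nabla V\cdot\nabla$. For $\psi\in C_c^\infty(\mathbb R^d)$, the Hessian of $V$ in the direction $(1,\nabla\psi)$ is non-negative. Take its expectation and use the identities
$$
\mathrm E(\nabla s\cdot\nabla\psi)=-\mathrm E(s\mathcal L\psi),\qquad \mathrm E(\mathcal L\psi)^2=\mathrm E|\nabla^2\psi|^2+\mathrm E(\nabla\psi^{\mathsf T}\nabla^2V\,\nabla\psi),
$$
where the matrix norm is Hilbert–Schmidt. The result is
$$
\mathrm E|\nabla^2\psi|^2\le\varphi''+\mathrm E(s-\mathcal L\psi)^2.
$$

The functions $\mathcal L\psi$ are dense among the centred functions in $L^2$ (Cordero-Erausquin et al., 2004). Indeed, any $k$ orthogonal to them is smooth with $\mathcal Lk=0$. Then $\mathrm E|\nabla(\chi k)|^2=\mathrm E(k^2|\nabla\chi|^2)$ for cut-off functions $\chi$, which forces $k$ to be constant.

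Choose $\psi_i$ with $\mathcal L\psi_i\to s$ in $L^2$. Then $\mathrm E\nabla\psi_i=-\mathrm E(Y\mathcal L\psi_i)\to m'$. The centred fields $v_i=\nabla\psi_i-\mathrm E\nabla\psi_i$ therefore satisfy
$$
\operatorname{div}v_i-v_i\cdot\nabla V\to s+m'\cdot\nabla V\ \text{ in }L^1,\qquad \limsup_i\mathrm E|\nabla v_i|^2\le\varphi''. \tag{A.3}
$$

Next we bound $|\nabla V|$. Convexity and integration by parts give $\mathrm E(V-\min_yV)\le d$. For a unit vector $e$, consider the weight
$$
w=1+\tfrac12\{\operatorname{sign}(e\cdot Y)-\mathrm E\operatorname{sign}(e\cdot Y)\}.
$$
It lies in $[0,2]$ and has mean one. The point $y_e=\mathrm E(wY)$ satisfies $e\cdot y_e=\tfrac12\mathrm E|e\cdot Y|\ge1/8$. By Jensen's inequality, $V(y_e)\le\min_yV+2d$. Taking $e$ in the direction of $\nabla V(y)$ and using convexity, we find
$$
|\nabla V(y)|\le8\,y_e\cdot\nabla V(y)\le8\{y\cdot\nabla V(y)+2d\}.
$$

For $v=v_i$, write $N^2=\mathrm E|\nabla v|^2$. Integration by parts and the Poincaré inequality give
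$$
\mathrm E(|v||\nabla V|)\le8\{3d\,\mathrm E|v|+\mathrm E(Y\cdot\nabla|v|)\}\le8(3d\,\Pi_d^{1/2}+d^{1/2})N.
$$
Also $\mathrm E|\operatorname{div}v|\le d^{1/2}N$, and $\Pi_d\ge1$. By (A.3), the speed of $H_x$ is at most $c_d\varphi''(x)^{1/2}$. The Cauchy–Schwarz inequality then yields
$$
\|H_x-H_{x'}\|\le c_d\big[(x'-x)\{\varphi'(x'-)-\varphi'(x+)\}\big]^{1/2}. \tag{A.4}
$$

*The general case.* Restrict $x$ to a compact subinterval of $J$. There $V=-\log f\ge c|y|-C$, by log-concavity and integrability. Let $V_k$ be the infimal convolution of the restricted $V$ with $k|\cdot|$, mollified at radius $k^{-2}$.

The $V_k$ satisfy the assumptions of the smooth case, with a common lower bound. On each interior slice they converge to $V$ almost everywhere. By dominated convergence, the slices converge in $L^1$ together with their means, and $\varphi_k\to\varphi$. This proves (A.4) at points where $\varphi$ is differentiable. It extends to all points because $H_x$ is continuous in $x$, again by dominated convergence.

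Summing (A.4) over disjoint intervals shows that $x\mapsto H_x$ is locally absolutely continuous. By (A.4) again, its speed is at most $c_d(\varphi'')^{1/2}$ almost everywhere. This gives (3.4). Under (3.5), the family $H_x$ is Cauchy in total variation. Its limit has a density and so is non-degenerate.

*The bound on $e(u)$.* Since $h$ is non-increasing, $\int_u^{x^F}\bar F\le h(u)\bar F(u)$. Moreover,
$$
\int_u^{x^F}\bar F\varphi''\le\int_u^{x^F}g(x)\{\varphi'(x)-\varphi'(u)\}\,dx\le g(u)-\bar F(u)\varphi'(u)=g(u)|\xi_u|.
$$
Take $H=H_u$. By (3.4) and the Cauchy–Schwarz inequality,
$$
e(u)\le\frac{c_d}{\bar F(u)}\int_u^{x^F}\bar F\,(\varphi'')^{1/2}\le c_d|\xi_u|^{1/2}.\qquad∎
$$

### A.4 Proof of Theorem 3.4

Fix a large $U$. Constants may depend on the law of $(X,Y)$ but not on $U$. We keep the notation $H_x$ for the law of $Y-m(x)$ given $X=x$.

Replace each $T_j$ by its $C^1$ linear continuation outside $\{|T_j|\le3U\}$. Given $X>u_t$ with $t\le2U$, this changes the transformed vector with probability at most $de^{-U}$. The variation measure $\mu_j$ of $\log T_j'$ now has total mass $O(\log U)$.

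*Blocks.* By (M), $g=\bar F/h\to0$. Hence $0<c\le\varphi'\le1/h\le CU^K$ on $[u_U,u_{2U}]$. Cut this interval wherever $-\log\bar F$ passes a multiple of $U^{1/2}$ or $\log\varphi'$ passes a multiple of $\eta U^{-1/2}$, where $\eta>0$ is a small constant. This produces $O(U^{1/2}\log U)$ blocks.

On the interior of a block $I$ we have $|I|\inf\varphi'\le\int_I1/h\le U^{1/2}$. So $|I|$ times the oscillation of $\varphi'$ is at most $2\eta$. For small $\eta$ it follows that

- $c_d\int_I(\varphi'')^{1/2}\le1/2$;
- $\varphi$ differs on $I$ from an affine function by a function of variation at most one.

Fix a block $I$ and a coordinate $j$, and drop the index $j$. Let $\tau$ be the largest conditional standard deviation of $Y$ on $I$. Any two of the $H_x$ on $I$ are within $1/2$ in total variation. Chebyshev's inequality and the density bound then show that all the standard deviations are at least $\tau/16$. Put $r=\tau(1+\log U)$. Each $H_x$ has density at most $16/\tau$ and mass at most $1/U$ outside $[-r,r]$.

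*Movement of the mean.* The function $m$ is locally Lipschitz, since $\int(y-c)_\pm f(x,y)\,dy$ is log-concave in $x$ for each $c$. We claim that, uniformly in $y\in\mathbb R$,
$$
\int_I|m'(x)|\,1\{|m(x)-y|\le r\}\,dx=O(r). \tag{A.5}
$$
Let $\Phi$ be the standard Gaussian distribution function, and put $\pi(x)=\mathrm E[\Phi\{(Y-y)/r\}\mid X=x]$. By Prékopa's theorem, $g\pi$ is log-concave. On $I$, the function $\pi\in[0,1]$ is therefore a unimodal function multiplied by the exponential of a function of variation at most one. So $\pi$ has variation $O(1)$.

On the other hand, (3.4) gives, almost everywhere,
$$
\left|\pi'(x)-\frac{m'(x)}r\int\Phi'\Big\{\frac{z+m(x)-y}{r}\Big\}H_x(dz)\right|\le c_d\varphi''(x)^{1/2}.
$$
When $|m(x)-y|\le r$, the integral is at least $\Phi'(2)/2$. This proves (A.5).

Put $\omega(v)=\mu([v-r,v+r])$. Integrating (A.5) against $\mu(dy)$ shows that the measure
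$$
\nu_j(dx)=\tau^{-1}|m'(x)|\,\omega\{m(x)\}\,dx
$$
has mass $O\{(\log U)^2\}$ on $I$.

*The norming.* Let $\tilde a(v)=\int_0^vT'(y)1\{\omega(y)\le1\}\,dy$. Use the location $\tilde a\{m(x)\}$ and unit scale. For fixed $w$, the event $T(Y)-\tilde a\{m(x)\}\le w$ is the event $Y-m(x)\le\zeta\{m(x)\}$, where
$$
\zeta(v)=T^{-1}\{w+\tilde a(v)\}-v,\qquad \zeta'(v)=\frac{\tilde a'(v)}{T'\{v+\zeta(v)\}}-1.
$$
Suppose that $|\zeta(v)|\le r$. If $\omega(v)\le1$, then $|\zeta'(v)|\le e^{\omega(v)}-1$. Otherwise $|\zeta'(v)|=1$. In both cases $|\zeta'(v)|\le2\omega(v)$. Consequently, for $u<x$ in $I$, the interval between $\zeta\{m(u)\}$ and $\zeta\{m(x)\}$ has $H_u$-probability at most $32\nu_j([u,x])+1/U$.

Now restore all the coordinates. On $[u_U,u_{2U}]$, let $\nu$ be the sum of $c_d(\varphi'')^{1/2}dx$, $32\sum_j\nu_j$, and a unit atom at the right end of each block. Its total mass is $O\{U^{1/2}(\log U)^3\}$.

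With the norming belonging to the block of $u$, the normalised laws at $u$ and at any $x>u$ are within $\nu([u,x])+d/U$ in Kolmogorov distance. Inside the block this follows from (3.4) and the preceding estimate. Beyond the block it holds because of the atom. Finally, Fubini's theorem gives
$$
\int_U^{2U}\mathrm E\{\nu([u_t,X])\mid X>u_t\}\,dt=\int\nu(dx)\int_U^{-\log\bar F(x)}e^t\bar F(x)\,dt\le\nu(\mathbb R).
$$
Dividing by $U$ completes the proof. ∎

### A.5 Proof of Theorem 4.1

Let $F_0$ have density proportional to $\exp\{-1/(9-y^2)\}$ on $(-3,3)$. Let $B\ge0$ be a non-zero smooth function with support in $(0,1)$. Choose $\theta$ with $\theta'=(\varphi'')^{1/2}$ on $(x_0,x^F)$, and put $\theta=0$ for $x\le x_0$. In the Gaussian case take $x_0=-\infty$ and $\theta(x)=x$. Give $Y\mid X=x$ the distribution function $F^{\theta(x)}$, where
$$
F^\theta(y)=F_0(y)+\varepsilon\{B(y)\cos\theta+B(-y)\sin\theta\}.
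$$
Since $|\theta''|=O(\varphi'')$, the function $V=-\log f$ satisfies
$$
V_{xx}\ge(1-C\varepsilon)\varphi'',\qquad |V_{xy}|\le C\varepsilon(\varphi'')^{1/2},\qquad V_{yy}\ge2/81-C\varepsilon.
$$
It is therefore convex for a small fixed $\varepsilon>0$. In the Gaussian case the margin of $Y$ is log-concave and agrees with $F_0$ near $\pm3$. Its hazard rates there are of order $(\log n)^2$, so (M) holds.

Let $T$ be the identity or the transformation of $Y$ to the Laplace scale, and put $G^\theta=F^\theta\circ T^{-1}$. We claim that, for every increasing affine map $L$,
$$
\delta=\sup_w|G^\theta(w)-G^{\theta_*}\{L(w)\}|\ge c|e^{i\theta}-e^{i\theta_*}|. \tag{A.6}
$$
It suffices to consider small $\delta$. Near $T(\pm2)$ all the $G^\theta$ coincide and have positive derivative. So $L$ moves these two points by $O(\delta)$. Being affine, it moves every point between them by $O(\delta)$. Hence $\sup_{|y|\le1}|F^\theta-F^{\theta_*}|=O(\delta)$. This implies (A.6), since $B(y)$ and $B(-y)$ have disjoint supports.

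*Part 1.* If (3.5) fails, then $\theta(x)\to\infty$. Both $G^0$ and $G^\pi$ thus recur as $x\to x^F$. By convergence of types, a non-degenerate limit would be of the same type as each of them, contradicting (A.6).

*Part 2.* For any $a$, $b$ and $H$, let $\delta_K(x)$ be the Kolmogorov distance between $H_x$ and $H$. By (A.6), $\delta_K(x)+\delta_K(x')\ge c|e^{ix}-e^{ix'}|$. Average this over two independent exceedances of $u$. Since $u(X-u)$ given $X>u$ converges in law to a unit exponential variable, we get $\mathrm E\{\delta_K(X)\mid X>u\}\ge c/u\ge c|\xi_u|^{1/2}$.

*Part 3.* Take $x_1<x_2<x_3$ with $x_2=\lambda x_1+(1-\lambda)x_3$. The three variables $Z'+(x_i-u)A'$ satisfy the same linear relation. They all lie in $[-3,3]$ except with probability at most $\sum_i\delta(x_i)$. Truncating them to this interval and taking expectations gives
$$
|m(x_2)-\lambda m(x_1)-(1-\lambda)m(x_3)|\le C\sum_i\delta(x_i).
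$$
Here $m(x)$ is a non-zero multiple of $\cos x+\sin x$. If $u\in2\pi\mathbb N$ is large and $u(x_i-u)\in[2i,2i+1]$, the left side is at least $c/u^2$. Each of these three intervals has probability bounded below given $X>u$. Averaging over them proves the result. ∎

### A.6 Proof of Theorem 4.2

For $0\le s\le1$ let $K_s=\{y\in(0,1)^2:y_1+y_2<2-s\}$, which has area $1-s^2/2$. Put $\eta=1/(2d^{1/2})$ and $s(x)=\{1/2-\eta(x-u)\}_+$. Given $X=x>u-1$, let $Y$ be uniform on the product of $d/2$ copies of $K_{s(x)}$. Its law for smaller $x$ is immaterial.

The joint support above $u-1$ is convex, because $s(x)$ is convex. On it, up to a constant,
$$
-\log f=x^2/2+(d/2)\log\{1-s(x)^2/2\}.
$$
This function is $C^1$, and its second derivative is at least $1-3d\eta^2=1/4$ except at one point. So the law is in $\mathcal C_0$.

Let $s,s'\in[1/4,1/2]$ and let $L$ be a componentwise increasing affine map. Write the Hellinger affinity of the uniform laws on $K_s$ and $LK_{s'}$ as
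$$
1-\delta=|K_s\cap LK_{s'}|\big/\big(|K_s|\,|LK_{s'}|\big)^{1/2}.
$$
If $\delta$ is small, the symmetric difference of the two sets has area $O(\delta)$, and by compactness $L$ is close to the identity. The four sides of $K_s$ parallel to the axes have length at least $1/2$. The corresponding sides of $LK_{s'}$ are therefore displaced by $O(\delta)$, so $L$ is within $O(\delta)$ of the identity. It follows that $|K_s\triangle K_{s'}|=O(\delta)$. Hence $\delta\ge c|s-s'|$ in all cases.

Affinities multiply over independent factors, and the total variation distance is at least one minus the affinity. For any normings and any $x,x'\in[u,u+1/2]$ we therefore have
$$
\|H_x-H\|+\|H_{x'}-H\|\ge1-\exp(-c\,d^{1/2}|x-x'|).
$$
With probability bounded below uniformly in $u\ge2$, two independent exceedances lie in $[u,u+1/u]$ and differ by at least $1/(4u)$. So $e(u)\ge c\min(1,d^{1/2}/u)$, and $|\xi_u|\le u^{-2}$ completes the proof. ∎
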